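# Deterministic Sub-Nyquist Sampling: Stable Blind Recovery at Every Rate Above the Minimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind sampling of a signal with $N$ bands of width $B$ requires $2NB$ samples per second. The modulated wideband converter attains this rate for exact samples. Its uniform stability guarantees, however, call for a higher rate and for random mixing waveforms with no known efficient certificate. We give a deterministic design for the converter with ideal lowpass filters. For any fixed $\varepsilon,\gamma>0$, a polynomial-time algorithm produces waveforms with total sampling rate at most $(2+\varepsilon)NB$, using $N^{1+\gamma}\,\mathrm{polylog}(f_{\rm NYQ}/B)$ channels. A polynomial-time decoder recovers every multiband input and tolerates noise and mismodeling. Its noise gain is within a factor of optimal that depends only on $\varepsilon$ and $\gamma$. The waveforms can be made $\pm1$-valued, with off-grid switching times and a square-root-logarithmic loss of gain. The underlying result is an explicit matrix with at most $(2+\varepsilon)kd$ rows that robustly recovers any $k$ out of $L$ blocks, for a block length $d\le k^{\gamma}\,\mathrm{polylog}\,L$. The constants are large, and no restricted isometry property is claimed.**

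## I. INTRODUCTION

A wideband receiver often faces a few narrow transmissions whose carriers it does not know. With $N$ bands of width at most $B$, blind recovery is possible from $2NB$ samples per second and from no fewer [2]. This holds however large the Nyquist rate $f_{\rm NYQ}$ is. The modulated wideband converter (MWC) of Mishali and Eldar [1] turns this fact into an architecture. Each of its channels mixes the input with a periodic waveform, filters the product and samples it slowly.

The choice of waveforms was left open in [1, Sec. IV-D]. The minimal-rate theorem there concerns uniqueness. For stable and tractable recovery, the authors propose random signs and appeal to the restricted isometry property (RIP). This raises the rate by a logarithmic factor. They also observe that once the patterns are fixed in hardware, there is no efficient way to check that they have the property.

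Later work addresses parts of the difficulty. Specific patterns have guarantees when the input is random [3]. Block sparsity removes the logarithm from the rate, but with random matrices and larger constants [4], [5]. Deterministic guarantees based on coherence need a rate quadratic in the sparsity, even for blocks [8]. Explicit RIP matrices first passed this barrier in [6], and the current record needs $k^{3/2+o(1)}$ rows at sparsity $k$ [7].

We show that multiband signals can be sampled deterministically at essentially the minimal rate. Our design operates at $(2+\varepsilon)NB$, recovers all inputs in polynomial time, and has a noise gain of optimal order.

The construction starts from a freedom noted in [1, Sec. III-C]: lengthening the waveform period cuts each band into many spectrum slices. We encode the slices of each band and alias different pieces of the codeword according to different rules. For any given support, some rules produce bad collisions. The code prevents the signal from hiding its energy in the pieces governed by those rules.

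Section II states the result and reduces it to a matrix problem. Section III constructs the matrix. Section IV gives the decoder and the conversion to sign waveforms. Section V discusses related work and limitations.

## II. FORMULATION AND BACKGROUND

### A. Problem formulation

All analog signals are real, square integrable and bandlimited to $\mathcal F=[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$. The Fourier transform of $x(t)$ is $X(f)$.

*Definition 1:* The model $\mathcal M$ consists of the signals whose spectrum lies in $N$ disjoint intervals, each of width at most $B$. We assume that $N\ge2$ is even and $f_{\rm NYQ}\ge2NB$.

An MWC has $m$ channels. Channel $i$ multiplies $x(t)$ by a real waveform $p_i(t)$ of period $T_p=1/f_p$, applies the ideal lowpass filter with cutoff $f_p/2$, and samples at rate $f_p$. The total rate is $mf_p$. We write $\mathcal Sx=(y_i[n])$ and use the norm $\|y\|^2=T_p\sum_{i,n}|y_i[n]|^2$ on sample sequences. Mismodeling is measured by

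$$\|x\|_B=\sum_{i\in\mathbb Z}\|X\|_{L_2[iB,(i+1)B]}.$$

A design is *explicit* if a deterministic algorithm computes its coefficients in time polynomial in $f_{\rm NYQ}/B$ and the number of digits requested. A decoder is *efficient* if its work on each sample vector consists of polynomially many arithmetic steps, least-squares problems and second-order cone programs, all of polynomial size. As is customary, we treat these programs as solved exactly. For matrices with $L$ blocks, polynomial means polynomial in $L$.

*Theorem 1 (Deterministic converter):* Fix $\varepsilon,\gamma\in(0,1]$. There is a constant $C=C(\varepsilon,\gamma)$ such that every model $\mathcal M$ admits an explicit MWC, whose waveforms are trigonometric polynomials, with $\|\mathcal S\|\le1$ and

$$mf_p\le(2+\varepsilon)NB,\qquad m\le CN^{1+\gamma}\log^{16}(f_{\rm NYQ}/B).$$

For every signal $x$ and every square-summable error $e$, an efficient decoder applied to $\mathcal Sx+e$ returns $\hat x$ with

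$$\|\hat x-x\|\le C\sqrt{\frac{f_{\rm NYQ}}{NB}}\,\|e\|+\frac{C}{\sqrt N}\inf_{x_0\in\mathcal M}\|x-x_0\|_B.\tag{1}$$

In particular, every $x\in\mathcal M$ is recovered exactly from noiseless samples.

The square root in (1) is unavoidable. Consider any MWC with $f_p\le B$ and $\|\mathcal S\|\le1$. At least $f_{\rm NYQ}/(8f_p)$ slices of width $f_p$, centered at positive multiples of $f_p$, lie in $\mathcal F$. The matrix of waveform Fourier coefficients that acts on these slices has $m$ rows and norm at most one. One of its columns therefore has squared norm at most $8mf_p/f_{\rm NYQ}$. A signal on that slice and its mirror image lies in $\mathcal M$ and satisfies

$$\|\mathcal Sx\|\le4\sqrt{mf_p/f_{\rm NYQ}}\,\|x\|.$$

The error $e=-\mathcal Sx$ makes it indistinguishable from zero.

### B. Frequency domain reduction

For a vector $z=(z_1,\dots,z_L)$ with blocks $z_i\in\mathbb C^d$, let $\|z\|_{2,1}=\sum_i\|z_i\|$. The vector $z_S$ keeps the blocks in $S\subset[L]=\{1,\dots,L\}$ and sets the others to zero. Unmarked norms are Euclidean or operator norms.

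*Theorem 2 (Explicit block sensing):* Fix $\varepsilon,\gamma\in(0,1]$. For all integers $1\le k\le L$ there are a block length $d\le Ck^\gamma\log^{16}(2L)$ and an explicit real matrix $A$ with $Ld$ columns, at most $(2+\varepsilon)kd$ rows, and $\|A\|^2\le CL/k$. An efficient decoder applied to $Az+e$ returns $\hat z$ with

$$\|\hat z-z\|\le C\|e\|+\frac C{\sqrt k}\min_{|S|\le k}\|z_{S^c}\|_{2,1}\tag{2}$$

for all $z$ and $e$. Here $C$ depends only on $\varepsilon$ and $\gamma$.

Theorem 2 is proved in Sections III and IV.

*Proof of Theorem 1:* Put

$$\rho=\lceil1/\varepsilon\rceil,\quad B_0=B/\rho,\quad k=(\rho+1)N/2,\quad L=\lceil f_{\rm NYQ}/(2B_0)\rceil+1.$$

Then $k\le L$. Take $A$ and $d$ from Theorem 2 and set $f_p=B_0/d$. Let $\tilde A=A/\Lambda$, where $\|A\|\le\Lambda\le C\sqrt{L/k}$. Number the columns $l=0,\dots,Ld-1$. Row $a$ defines two channels, with waveforms

$$\sum_l\tilde A_{al}\cos(2\pi lf_pt),\qquad\sum_l\tilde A_{al}\sin(2\pi lf_pt).\tag{3}$$

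Combine their outputs as the first minus $\mathrm j=\sqrt{-1}$ times the second. This gives

$$y[n]=\tilde A\,z[n],$$

where entry $l$ of $z[n]$ is the $n$th sample of the baseband signal with spectrum $X(f+lf_p)$, $|f|\le f_p/2$. Parseval's identity yields $\|\mathcal S\|\le1$. The rate is at most

$$2(2+\varepsilon)kB_0\le(2+4\varepsilon)NB,$$

and $m\le6kd$ satisfies the stated bound.

Block $i$ describes the subband $I_i=[(i-1)B_0-f_p/2,\ iB_0-f_p/2)$. These subbands cover $[0,f_{\rm NYQ}/2]$. For $x_0\in\mathcal M$, conjugate symmetry allows the positive spectrum to be covered by $N/2$ intervals of width $B$. Each overlaps at most $\rho+1$ subbands. Any spectrum in $[-f_p/2,0]$ has its mirror image in the same subband $I_1$. Hence $x_0$ occupies a set $S$ of at most $k$ blocks.

Decode each sample vector separately. By (2) and Minkowski's inequality, the total error in the slices is at most

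$$C\Lambda\|e\|+\frac C{\sqrt k}\sum_{i\notin S}\|X\|_{L_2(I_i)}.$$

The sum is at most $(\rho+1)\|x-x_0\|_B$. Keep the recovered spectrum on $[0,f_{\rm NYQ}/2]$ and extend it by conjugate symmetry, which costs a factor $\sqrt2$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

### C. Tools

We use the explicit strong extractors of Guruswami, Umans and Vadhan [10]; see also [11]. For $n$-bit sources of min-entropy $\kappa$ and error $\delta$, they output $\kappa-2\log_2(1/\delta)-O(1)$ bits from a seed of $\log_2n+O(\log\kappa\cdot\log(\kappa/\delta))$ bits. In terms of sets, the statement is the following.

*Fact 1:* Let $\delta\in(0,1/2)$ and let $1\le s\le L$ be a threshold. There are explicit maps $a_u:[L]\to[M]$, $u\in[D_1]$, where $M$ and $D_1$ are powers of two with

$$s/C_\delta\le M\le s,\qquad D_1\le C_\delta\log(2L)\exp\!\big(C_\delta(\log\log4s)^2\big).$$

For every $\Omega\subset[L]$ with $|\Omega|\ge s$, and every $\mathcal B\subset[D_1]\times[M]$ of density $\beta$,

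$$\Pr_{i\in\Omega,\,u}\big[(u,a_u(i))\in\mathcal B\big]\le\beta+\delta.\tag{4}$$

For bounded $s$ one takes $M=1$. We call the fibers of $a_u$ *buckets*. Inequality (4) has an immediate consequence [12]:

$$\text{fewer than }s\text{ indices }i\text{ satisfy }\Pr_u\big[(u,a_u(i))\in\mathcal B\big]>\beta+\delta.\tag{5}$$

Both properties survive when every seed is repeated equally often.

We also need standard hash functions. For every power of two $q$ there are explicit maps $g_v:[L]\to[q]$ with

$$\Pr_v[g_v(i)=g_v(j)]\le2/q\qquad(i\ne j).\tag{6}$$

Their number is a power of two and is $O(q^2\log^2 2L)$. To obtain them, read the binary digits of $i$ as a polynomial over the smallest binary field with at least $q\log_2(2L)$ elements. Evaluate it at one field element, multiply by a second, and keep $\log_2q$ bits. The evaluation and the truncation each cause a collision with probability at most $1/q$.

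*Definition 2:* A matrix $H$ with column blocks is *$(s,c)$-stable* if $\|Hz\|\ge c\|z\|$ whenever $z$ has at most $s$ nonzero blocks.

Stability suffices for convex recovery, with no matching upper bound on sparse vectors. The next lemma is a block form of Maurey's sampling argument, as used in [13], [14].

*Lemma 1:* Let $\kappa>0$. Suppose that $H$ is $(\lceil16\kappa/c^2\rceil,c)$-stable and that each column block has norm at most one. Given $y=Hz+e$, let $\hat z$ minimize

$$\|z'\|_{2,1}+(3\sqrt\kappa/c)\,\|Hz'-y\|.$$

Then, for every $S$ with $|S|\le\kappa$,

$$\|\hat z-z\|\le(6/c)\|e\|+2\|z_{S^c}\|_{2,1}/\sqrt\kappa.$$

*Proof:* Fix $h\ne0$. Let the random vector $Z$ equal $h_{\{i\}}\|h\|_{2,1}/\|h_i\|$ with probability $\|h_i\|/\|h\|_{2,1}$. The average $\bar Z$ of $s=\lceil16\kappa/c^2\rceil$ independent copies has mean $h$ and at most $s$ nonzero blocks. Thus

$$c^2\|h\|^2\le c^2\,\mathbb E\|\bar Z\|^2\le\mathbb E\|H\bar Z\|^2\le\|Hh\|^2+\|h\|_{2,1}^2/s,$$

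and so

$$\sqrt\kappa\|h\|\le(\sqrt\kappa/c)\|Hh\|+\tfrac14\|h\|_{2,1}.\tag{7}$$

Now take $h=\hat z-z$ and $\sigma=\|z_{S^c}\|_{2,1}$. The triangle inequality gives

$$\|\hat z\|_{2,1}\ge\|z\|_{2,1}+\|h\|_{2,1}-2\sqrt\kappa\|h\|-2\sigma.$$

Comparing the objective at $\hat z$ and at $z$, and using (7), we get

$$\tfrac12\|h\|_{2,1}+(\sqrt\kappa/c)\|Hh\|\le2\sigma+(6\sqrt\kappa/c)\|e\|.$$

By (7) again, the left side is at least $\sqrt\kappa\|h\|$. ∎

## III. SAMPLING

The matrix $A$ first encodes each block into $D$ pieces, and then measures the pieces with two banks of rows. The main bank has about $2kd$ rows and locates nearly all of the signal. The auxiliary bank has at most $\varepsilon kd$ rows and corrects what the main bank misses.

From here on $\varepsilon\le1/2$ and $t=\lceil12/\gamma\rceil$. Constants depend only on $\varepsilon$ and $t$. Every probability is an average over a finite set, and the construction makes no random choices.

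### A. Spreading a subband

*Lemma 2:* There is $\theta=\theta(\varepsilon)\in(0,1)$ with the following property. For every sufficiently large power of two $D$ there is an explicit real isometry

$$E:\mathbb C^d\to(\mathbb C^r)^D,\qquad(1-\varepsilon)Dr\le d\le CD^4,$$

with an efficient decoder $\mathrm{Dec}$. For all $\Omega\subset[D]$ with $|\Omega|\le\theta D$, and all $z$ and $\zeta$,

$$\|z\|\le C\|(Ez)_{\Omega^c}\|,\tag{8}$$

$$\|\mathrm{Dec}(\zeta)-z\|\le C\|(\zeta-Ez)_{\Omega^c}\|.\tag{9}$$

*Proof:* Call a rational matrix with $K$ equal column blocks a *check matrix* if its norm is at most one and it is $(\theta_0K,c_0)$-stable, for positive constants $\theta_0,c_0<1$ independent of $K$. Its *redundancy* is its ratio of rows to columns.

*Step 1: short check matrices.* For large $K$, consider a random sign matrix with $\lfloor\varepsilon K/3\rfloor$ rows and $K$ columns. With positive probability it has norm $O(\sqrt K)$ and, after normalization, the RIP of order proportional to $K$ [15, Ch. 9]. Rescaling gives a check matrix with blocks of width one and redundancy at most $\varepsilon/3$. Exhaustive search finds one in time $2^{O(K^2)}$. For the finitely many smaller $K$, decrease $\theta_0$ until stability is vacuous.

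*Step 2: lengthening.* Suppose that check matrices $H_K$ with constants $\theta_0,c_0$ are available for all powers of two $K$. Put $\delta=\theta_0/2$ and $s=C_\delta D$. Choose an integer $Q=O(D^2)$ such that the largest power of four $b\le\varepsilon Q/3$ satisfies

$$\sqrt b\ge\max(2s,\lceil Q/b\rceil).$$

Apply Fact 1 on $[Q]$ with threshold $s$, and reduce its outputs modulo $D$. This gives maps $a_u:[Q]\to\mathbb Z_D$ that obey (5). Let $K$ be their number.

Next we build a $b\times Q$ matrix $G$. Index the rows of the normalized Walsh–Hadamard matrix by $(\alpha,\alpha')\in\mathbb F_{\sqrt b}^2$. For each $\mu\in\mathbb F_{\sqrt b}$, multiply row $(\alpha,\alpha')$ by $(-1)^{\mathrm{Tr}(\mu\alpha\alpha')}$. This produces $\sqrt b$ orthonormal bases. Vectors from different bases have inner product $\pm b^{-1/2}$, because the sum over $\alpha'$ vanishes for all but one $\alpha$.

Take the first $Q$ of these vectors. Their matrix has squared norm at most $\lceil Q/b\rceil=O(1)$. By Gershgorin's theorem, any $s$ or fewer of them have a Gram matrix at least $I/2$. After rescaling, we obtain an $(s,c')$-stable matrix $G$ with $\|G\|\le1$ and constant $c'>0$.

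Consider arrays $\xi_{\tau,w,u}$ indexed by $\mathbb Z_D\times[Q]\times[K]$, whose entries are vectors of the block width of $H_K$. Assign each entry to block $\tau+a_u(w)\in\mathbb Z_D$. Every block receives $QK$ entries. Let $H^{(1)}$ apply $H_K$ along $u$, and let $H^{(2)}$ apply $G$ along $w$.

Suppose that $\xi$ is supported on at most $\theta_0D/2$ blocks. By (5), for each $\tau$ fewer than $s$ values of $w$ have more than $\theta_0K$ entries in those blocks. Let $\xi''$ be the restriction of $\xi$ to these exceptional pairs $(\tau,w)$, and put $\xi'=\xi-\xi''$. Then

$$c_0\|\xi'\|\le\|H^{(1)}\xi\|,\qquad c'\|\xi''\|\le\|H^{(2)}\xi''\|\le\|H^{(2)}\xi\|+\|\xi'\|.$$

Stacking $H^{(1)}$ and $H^{(2)}$ and dividing by two therefore gives a check matrix with $D$ blocks. The redundancy grows by at most $\varepsilon/3$, and the block width is multiplied by $QK$.

*Step 3: the code.* Use Step 2 twice. Length $D$ is obtained from a length $K$ with $\log K=O((\log\log D)^2)$. Length $K$ is in turn obtained from a length $K'=o(\sqrt{\log D})$, for which the search in Step 1 takes time polynomial in $D$. The result is a check matrix $H$ with redundancy at most $\varepsilon$ and block width

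$$r=O(D^2K^3K')=O(D^3).$$

Denote its constants again by $\theta_0,c_0$. Let $E$ consist of $d=\lceil(1-\varepsilon)Dr\rceil$ real orthonormal vectors in $\ker H$, and set $\theta=c_0^2\theta_0/32$.

For $\xi=Ez$ we have

$$c_0\|\xi_\Omega\|\le\|H\xi_\Omega\|=\|H\xi_{\Omega^c}\|\le\|\xi_{\Omega^c}\|,$$

which proves (8).

For (9), write $\zeta-Ez=\nu_\Omega+\nu_{\Omega^c}$. Then $H\zeta=H\nu_\Omega+H\nu_{\Omega^c}$. Lemma 1 applies with $\kappa=\theta D$ once $\theta_0D\ge2$. It yields $\hat\nu$ with $\|\hat\nu-\nu_\Omega\|\le(6/c_0)\|\nu_{\Omega^c}\|$. Set $\mathrm{Dec}(\zeta)=E^*(\zeta-\hat\nu)$. ∎

We call $\xi_{i,\omega}=(Ez_i)_\omega$, $\omega\in[D]$, the *pieces* of block $i$.

### B. The auxiliary bank

The auxiliary bank must be stable on $s$ blocks using $O(sd)$ rows. When $D$ is much smaller than $s$, simply adding pieces is not enough, since the other active blocks can collide with every piece of a given block. We therefore resolve the support in $t$ rounds. Later rounds have fewer unresolved blocks, so they can afford more rows per block to suppress interference. They use the following vectors.

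*Lemma 3:* Let $L\ge2$, let $b\le2L$ be a power of two, and let $D_3$ be the least power of two with $D_3\ge\ln L$. There are explicit unit vectors $\phi_{n,w}\in\mathbb R^b$, for $n\in[L]$ and $w\in[D_3]$, such that

$$\big\|[\phi_{1,w}\cdots\phi_{n,w}]\big\|^2\le\lceil n/b\rceil,\qquad\mathbb E_w\langle\phi_{n,w},\phi_{n',w}\rangle^2\le10/b\quad(n\ne n').$$

*Proof:* Divide $[L]$ into consecutive groups of size $b$, the last possibly shorter. For each group and each $w$, use the columns of a normalized Hadamard matrix whose rows are multiplied by signs. This gives the norm bound, and orthogonality within groups.

Suppose for the moment that all signs are independent and uniform. An inner product between different groups is then $Z_w/b$, where $Z_w$ is a sum of $b$ independent signs. With $\Gamma$ a standard Gaussian variable,

$$\mathbb E\,e^{Z_w^2/(4b)}=\mathbb E\,e^{\Gamma Z_w/\sqrt{2b}}\le\mathbb E\,e^{\Gamma^2/4}=\sqrt2.$$

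Let $\Phi$ be the sum of $\prod_we^{Z_w^2/(4b)}$ over unordered pairs from different groups. Its mean is at most $\frac12L^22^{D_3/2}$.

Conditional means of $\Phi$ are sums of products of binomial sums, so they can be evaluated in polynomial time. Fixing the signs one at a time gives $\Phi\le L^22^{D_3/2}$, with a factor two to spare for rounding. For every pair we conclude that

$$\sum_wZ_w^2/b\le8\ln L+2D_3\ln2\le10D_3.\qquad∎$$

*Proposition 1:* There are constants $C_1\ge1$ and $0<c_1\le1$ with the following property. Let $L\ge2$ and $1\le s\le L$. Let $D\ge Cs^{3/t}\log^4(2L)$ be a power of two, and take $d$ from Lemma 2. Then there is an explicit $(s,c_1)$-stable matrix $P$ with $L$ blocks of width $d$ and at most $C_1sd$ rows. Each block has norm at most one, and $\|P\|^2\le3L/s$.

*Proof:* Put $\delta=\theta/11$ and $h_\ell=s^{1-\ell/t}$. We construct a matrix $P_\ell$ for each $0\le\ell<t$. Write $h=h_\ell$ and $h'=h_{\ell+1}$.

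*Construction.* Choose three families:

- the maps $a_u:[L]\to[M]$ of Fact 1, with threshold $h'$;
- the maps $g_v$ of (6), with $q$ the least power of two such that $q\ge h/(\delta^2M)$;
- the vectors of Lemma 3, with $b$ the least power of two such that $b\ge s/h$.

Since $q\le Cs^{1/t}$, the number of triples $(u,v,w)$ is at most $Cs^{3/t}\log^4(2L)$. Repeat them equally often and index them by $\omega\in[D]$.

For each $\omega$, partition $[L]$ into *cells* according to the value of $(a_u(i),g_v(i))$. Discard the cells with more than $1+L/h$ members. Each remaining cell produces the output

$$Y=\sum_{i\in\text{cell}}\phi_{n(i),w}\otimes\xi_{i,\omega},\tag{10}$$

where $n(i)$ is the rank of $i$ within its cell. This rank does not depend on $w$.

The number of rows is at most $DMqbr\le8sd/\delta^2$. Each column block has norm at most one, because $E$ is an isometry. Lemma 3 gives

$$\|P_\ell\|^2\le\lceil(1+L/h)/b\rceil\le3L/s.$$

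*One round.* Let $U\subset S$ with $|U|\le h$ and $|S|\le s$. We claim that there is $U'\subset U$ with $|U'|<h'$ such that every $z$ supported on $S$ satisfies

$$\|z_{U\setminus U'}\|\le C\big(\|P_\ell z\|+\|z_{S\setminus U}\|\big).\tag{11}$$

Let $\mathcal B$ consist of the buckets that contain more than $|\Omega|/(\delta M)$ members of $\Omega$, for some $\Omega\in\{U,S,[L]\}$. Its density is at most $3\delta$. Let $U'$ be the set of $i\in U$ whose bucket lies in $\mathcal B$ for more than a fraction $4\delta$ of the seeds $u$. By (5), $|U'|<h'$.

Fix $i\in U\setminus U'$ and a seed $u$ for which the bucket of $i$ is outside $\mathcal B$. By (6), the mean over $v$ of the number of other members of $\Omega$ in the cell of $i$ is at most $2\delta|\Omega|/h$. By Markov's inequality, with probability at least $1-6\delta$ the cell contains

- no other member of $U$,
- at most $s/h$ other members of $S$, and
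- at most $L/h$ other members in total, so that it is not discarded.

When these conditions hold, Lemma 3 and Markov's inequality give

$$\sum_{j\in S\cap\text{cell},\ j\ne i}\langle\phi_{n(i),w},\phi_{n(j),w}\rangle^2\le10/\delta$$

with probability at least $1-\delta$ over $w$. Call $(i,\omega)$ *clean* if all of these events occur. For each $i\in U\setminus U'$, at most $11\delta D=\theta D$ pairs are not clean.

For a clean pair, contract (10) with $\phi_{n(i),w}$. The Cauchy–Schwarz inequality yields

$$\|\xi_{i,\omega}\|^2\le2\|Y\|^2+\frac{20}\delta\sum_{j\in(S\setminus U)\cap\text{cell}}\|\xi_{j,\omega}\|^2.$$

Distinct clean pairs lie in distinct cells. Summing over clean pairs therefore counts each output and each interfering piece at most once. Inequality (8) now gives (11).

*Iteration.* Start with $U_0=S$, and let $U_{\ell+1}$ be the set $U'$ obtained from $U_\ell$. Since $|U_t|<h_t=1$, the last set is empty. By (11),

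$$\|z_{S\setminus U_{\ell+1}}\|\le(1+C)\|z_{S\setminus U_\ell}\|+C\|P_\ell z\|.$$

Hence $\|z\|\le(1+C)^t\max_\ell\|P_\ell z\|$. Stack the matrices $P_\ell$ and divide by $\sqrt t$ to obtain $P$. ∎

### C. The main bank

Set

$$\eta=\frac{\varepsilon c_1^2}{33C_1},\qquad\delta=\frac{\varepsilon\theta\eta}8.$$

Take the maps $a_u:[L]\to[M]$ of Fact 1 with threshold $k$ and error $\delta$. The average load $\lambda=k/M$ lies in $[1,C_\delta]$. Put $J=\lfloor(1+\varepsilon)\lambda\rfloor$. Take the maps $g_v$ of (6), with $q$ the least power of two such that $q\ge6\lambda/\delta$.

Let $V$ be the $2J\times q$ Vandermonde matrix with nodes $1,\dots,q$. Any $2J$ of its columns are independent. Only finitely many pairs $(J,q)$ occur, so $\|V\|\le C$ and $V$ is $(2J,c)$-stable for a constant $c>0$.

Index the pairs $(u,v)$, repeated equally often, by $\omega\in[D]$. Each bucket $(\omega,a)$ has $q$ cells, whose contents are

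$$\chi_{\omega,a,g}=\sum_{i:\ a_u(i)=a,\ g_v(i)=g}\xi_{i,\omega}.$$

The bucket outputs $(V\otimes I_r)\chi_{\omega,a,\cdot}$. If it has more than $L/(\delta M)$ members, it outputs zero instead. These outputs define the matrix $A_0$. It has

$$2JMDr\le2\,\frac{1+\varepsilon}{1-\varepsilon}\,kd$$

rows, and $\|A_0\|^2\le\|V\|^2L/(\delta M)\le CL/k$.

### D. Choice of parameters

We may assume that $\eta k\ge1$. Otherwise, put $k_0=\lceil1/\eta\rceil$, carry out the construction for $(k_0k,k_0L)$, and merge every $k_0$ consecutive blocks. This changes only the constants in Theorem 2.

Take $P$ from Proposition 1 with

$$s=\lceil32\eta k/c_1^2\rceil\le33\eta k/c_1^2=\varepsilon k/C_1.$$

Then $P$ has at most $\varepsilon kd$ rows and $\|P\|^2\le CL/k$. It satisfies the hypotheses of Lemma 1 with $\kappa=2\eta k$.

A single power of two $D\le Ck^{3/t}\log^4(2L)$ is large enough for both banks. Lemma 2 then gives $d\le Ck^\gamma\log^{16}(2L)$. The matrix

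$$A=\begin{bmatrix}A_0\\P\end{bmatrix}$$

has at most $(2+9\varepsilon)kd$ rows and satisfies $\|A\|^2\le CL/k$. After replacing $\varepsilon$ by $\varepsilon/9$, these are the size and norm bounds of Theorem 2.

## IV. RECONSTRUCTION

### A. Recovery flow

The decoder receives $A_0z+e_0$ and $Pz+e_1$, where $e=(e_0,e_1)$.

1. In each bucket, find the array $\hat\chi$ with at most $J$ nonzero cells that best fits the output. This takes $\binom qJ=O(1)$ least-squares problems.
2. For each $i\in[L]$, read the $D$ estimated cells to which $i$ is mapped, and apply $\mathrm{Dec}$. Call the result $\tilde z_i$.
3. Let $T$ index the $k$ largest norms $\|\tilde z_i\|$, and put $\bar z=\tilde z_T$.
4. Apply the program of Lemma 1, with $\kappa=2\eta k$, to the residual $P(z-\bar z)+e_1$. Add the result to $\bar z$.

This decoder is efficient. In the analog system it acts on each sample vector separately, so no support estimate has to be accumulated over time.

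### B. Error analysis

*Proof of Theorem 2:* It remains to prove (2). Fix $S$, enlarged if necessary so that $|S|=k$. Put

$$\sigma=\|z_{S^c}\|_{2,1},\qquad\Delta=\|e\|+\sigma/\sqrt k.$$

The set $T$ depends on the data. This causes no difficulty, because (4) holds for all sets simultaneously.

*Step 1: few buckets are bad.* Define the tail mass of a bucket by

$$\tau_{\omega,a}=\sum_{i\notin S,\ a_u(i)=a}\|\xi_{i,\omega}\|.$$

By Cauchy–Schwarz, these masses sum to at most $\sqrt D\,\sigma$. Call a bucket *bad* if any of the following holds:

- it has more than $L/(\delta M)$ members;
- its tail mass exceeds $\sigma/(\delta M\sqrt D)$;
- it has more than $(1+\varepsilon)\lambda$ members of $S$;
- it has more than $(1+\varepsilon)\lambda$ members of $T$.

The first two classes each have density at most $\delta$. If the third has density $\beta$, it receives at least a fraction $(1+\varepsilon)\beta$ of the pairs in $S\times[D]$. So (4) gives $\beta\le\delta/\varepsilon$. The same holds for the fourth class. The bad buckets thus have density at most $3\delta/\varepsilon$.

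The remaining *good* buckets satisfy

$$\sum_{\text{good}}\tau_{\omega,a}^2\le\frac{\sigma^2}{\delta M}\le\frac{C\sigma^2}k.$$

Let $\chi^S$ denote the cell contents produced by $z_S$ alone. In a good bucket, $\chi^S$ has at most $J$ nonzero cells. The observed output differs from that of $\chi^S$ by the local noise, plus a vector of norm at most $\|V\|\tau_{\omega,a}$. The best fit $\hat\chi$ has a residual no larger than this difference. The stability of $V$ therefore gives

$$\sum_{\text{good}}\|\hat\chi_{\omega,a,\cdot}-\chi^S_{\omega,a,\cdot}\|^2\le C\Delta^2.\tag{12}$$

*Step 2: most blocks are estimated accurately.* For $i\in S\cup T$, call $(i,\omega)$ *isolated* if its bucket is good and its cell contains no other member of $S\cup T$.

Let $\Omega$ be $S$ or $T$. By (4), at most a fraction $3\delta/\varepsilon+\delta$ of the pairs in $\Omega\times[D]$ fall in bad buckets. A good bucket contains at most $3\lambda$ members of $S\cup T$, and this count depends on $\omega$ only through $u$. By (6), collisions in buckets with such a count affect a further fraction of at most $6\lambda/q\le\delta$. Hence at most a fraction $4\delta/\varepsilon$ of the pairs are not isolated.

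Let $W$ consist of the $i\in S\cup T$ with more than $\theta D$ pairs that are not isolated. Then

$$|W|\le\frac{8\delta k}{\varepsilon\theta}=\eta k.$$

At an isolated pair, the cell of $\chi^S$ equals $\xi_{i,\omega}$ if $i\in S$, and is zero otherwise. Distinct isolated pairs occupy distinct cells. Combining (9) with (12) gives

$$\sum_{i\in(S\cup T)\setminus W}\|\tilde z_i-(z_S)_i\|^2\le C\Delta^2.\tag{13}$$

*Step 3: selection loses little.* Choose a bijection $\pi:S\setminus T\to T\setminus S$, and put $W'=W\cup\pi^{-1}(W)$. Then $|W'|\le2\eta k$.

On $T\setminus W'$, the error $z_S-\bar z$ is controlled directly by (13). For $i\in(S\setminus T)\setminus W'$, the definition of $T$ gives

$$\|z_i\|\le\|z_i-\tilde z_i\|+\|\tilde z_{\pi(i)}\|.$$

Both terms on the right appear in (13), because $(z_S)_{\pi(i)}=0$. Thus $z_S-\bar z$ has norm at most $C\Delta$ outside $W'$. It has at most $2k$ nonzero blocks, so

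$$\|(z-\bar z)_{(W')^c}\|_{2,1}\le C\sqrt k\,\Delta+\sigma.$$

*Step 4: correction.* Apply Lemma 1 to $z-\bar z$ with the set $W'$. The final error is at most

$$\frac6{c_1}\|e_1\|+\frac{2(C\sqrt k\,\Delta+\sigma)}{\sqrt{2\eta k}}\le C'\Delta.\qquad∎$$

### C. Choosing sign waveforms

The MWC allows arbitrary periodic waveforms, but two-level waveforms are the easiest to generate. Only finitely many harmonics reach the samples. They can be matched exactly by the classical solution of Markov's moment problem [26].

*Proposition 2:* The waveforms in Theorem 1 can be replaced by $\pm1$-valued waveforms with at most $f_{\rm NYQ}+4B$ alternations per second on average. The rate and the number of channels are unchanged. The noise term in (1) is multiplied by $O(\sqrt{\log(f_{\rm NYQ}/B)})$. The switching times are specified deterministically but need not lie on a uniform grid.

*Proof:* Multiplying columns of $A$ by signs preserves Theorem 2. With such signs $\varsigma_l$, put

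$$F_a(\zeta)=\sum_{l<Ld}\tilde A_{al}\varsigma_l\zeta^l.$$

Each row of $\tilde A$ has norm at most one. Hoeffding's inequality, derandomized by conditional expectations [27], gives signs for which $|F_a|\le C\sqrt{\log2L}$ at all roots of unity of order $8Ld$, for every $a$. Bernstein's inequality extends this bound to the unit circle at the cost of a factor two. We may therefore choose $\alpha\ge c/\sqrt{\log2L}$ with $|\alpha F_a|\le1/2$ on the closed disk.

The waveforms (3), scaled by $\alpha$, are $\mathrm{Re}\,F(e^{\mathrm j2\pi f_pt})$ for $F=\alpha F_a$ and $F=-\mathrm j\alpha F_a$. For each such $F$, the function $\tan(\pi F/4)$ has modulus less than one on the closed disk. By Carathéodory's theorem, in its constructive form given by the Schur algorithm [25, Ch. I], a Blaschke product $\psi$ of degree $Ld$ has the same first $Ld$ Taylor coefficients. Define

$$p(t)=\operatorname{sign}\mathrm{Re}\,\psi(e^{\mathrm j2\pi f_pt}).$$

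The function $(4/\pi)\arctan$ maps the disk onto the strip $|\mathrm{Re}\,\zeta|<1$, sending the right and left semicircles to its two edges. Hence $p$ is the boundary value of the bounded harmonic function $\mathrm{Re}\,(4/\pi)\arctan\psi$. Since

$$(4/\pi)\arctan\psi=F+O(\zeta^{Ld}),$$

the waveforms $p$ and $\mathrm{Re}\,F$ have the same harmonics of order less than $Ld$.

Higher harmonics shift $\mathcal F$ entirely outside the passband. The samples are thus exactly $\alpha$ times those produced by (3). Finally, $p$ alternates $2Ld$ times per period, and $2Ldf_p=2LB_0\le f_{\rm NYQ}+4B$. ∎

The loss in Proposition 2 concerns noise added after the mixers. Bandlimited noise at the input is scaled together with the signal.

## V. DISCUSSION

### A. Related work

Lim and Franceschetti [23] characterize the measurement rate needed for robust blind recovery. Theorem 1 supplies explicit measurements and an efficient decoder at any rate above the minimum. Xiao and Wang [24] approach the minimal rate by first locating the bands, under conditions on the signal, and then retuning additional channels. The converter here is fixed and covers all of $\mathcal M$.

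Among deterministic methods, expander matrices [22] use a nearly linear number of rows, but measure noise and error in $\ell_1$ rather than in energy. The recent block construction in [9] improves on coherence estimates, although its compression vanishes asymptotically. We know of no published explicit construction that satisfies (2) with $O(kd)$ rows, polynomial block length, and constants independent of $k$ and $L$.

Several ingredients come from earlier work:

- Lemma 2 builds on the study of Euclidean sections of $\ell_1$. Indyk [16] combined extractors with uncertainty principles. Guruswami, Lee and Razborov [17] and Guruswami, Lee and Wigderson [18] used graph codes with mutually unbiased or short random inner matrices. In our setting the extractor input can be stored inside a block, which allows a constant number of steps.
- Decoding a real code by convex programming is due to Candès and Tao [28].
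- The main bank is a Euclidean analogue of the distance amplification of Alon, Edmonds and Luby [19], and of its decoding by Guruswami and Indyk [20].
- Isolation and interference suppression at several scales appear in the randomized sketch of Gilbert, Strauss, Tropp and Vershynin [21]. Proposition 1 achieves them deterministically, with a constant loss in both rate and stability.

### B. Concluding remarks

A fixed and efficiently computable MWC can sample every multiband signal at any rate above $2NB$. It admits polynomial-time recovery and has a noise gain of optimal order.

The result is asymptotic. Its constants grow rapidly as $\varepsilon$ and $\gamma$ decrease, the filters are ideal, and the design uses more channels than a random one. We prove no upper isometry bound on sparse vectors, so the explicit RIP problem is not settled here. Two questions remain open: whether $O(N\log(f_{\rm NYQ}/NB))$ channels can be attained explicitly with the same guarantees, and whether the sign alternations can be placed on the Nyquist grid.
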